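\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,paralist}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\argmax}{\operatorname{argmax}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\truemargin}{\psi_g^{\text{true}}}
\newcommand{\errprob}{P_{\text{err}}}
\newcommand{\hb}{\hat{\beta}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{Inverse-Inverse Reinforcement Learning.
Short Proofs for Identifying and Masking Strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse reinforcement learning (IRL) lets an adversary recover an agent's budget constraint from the agent's actions. Pattanayak, Krishnamurthy and Berry proposed a defense, inverse IRL (I-IRL), which rests on a version of Afriat's theorem. {\em How little is needed to prove their results from scratch?} We give three short proofs. First, we solve the adversary's Afriat inequalities in closed form, with no recursion, induction or duality. The key idea is to make each multiplier the same large multiple of its budget level. Second, we prove the masking theorem, which was stated without proof, and show that optimal masking changes at most two budget thresholds. Third, we derive the finite sample bound from one identity, in a form that does not need the original almost sure assumptions. Finally, we solve a radar example explicitly.
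\end{abstract}

\section{Introduction}
Consider a decision maker that maximizes utility under a private budget, and an adversary that selects the utility functions, records the responses and tries to infer the budget. Pattanayak, Krishnamurthy and Berry~\cite{PKB22} give a revealed preference test for the adversary. They also give an {\em inverse-inverse reinforcement learning} (I-IRL) scheme, in which the decision maker shifts its budget thresholds until its true budget passes that test only narrowly.

The hard step in this theory is the passage from the Generalized Axiom of Revealed Preference (GARP) to Afriat's inequalities, which \cite{PKB22} imports from \cite{FM09,FST04}. This prompts our question: {\em Can a solution of these inequalities simply be written down, so that I-IRL needs no outside theorem?}

{\em Outline and Main Results.}
Sec.\,\ref{sec:irl} states the adversary's test \cite[Theorem 2]{PKB22} as Theorem~\ref{thm:irl}, together with a closed-form solution. Sec.\,\ref{sec:iirl} states the main result \cite[Theorem 3]{PKB22} as Theorem~\ref{thm:mask}, and the finite sample bound \cite[Theorem 4]{PKB22} as Theorem~\ref{thm:finite}. Sec.\,\ref{sec:example} works out an example. All proofs are in the appendix, and none of them relies on a cited result.

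A word on scope is needed. The main result of \cite{PKB22} is printed without proof, and as worded it is largely a definition of the I-IRL response. We prove its optimality assertion with no added hypothesis. That the optimum is attained is false in general, and we prove it under a regularity condition. We know of no earlier proof of this theorem to compare with. Our claim to simplify existing proofs therefore concerns Theorem~\ref{thm:irl}, on which the masking scheme is built, and Theorem~\ref{thm:finite}, which is its performance guarantee.

\noindent{\bf Related Work.}
Afriat's theorem~\cite{Afr67} was extended to nonlinear budgets in \cite{FM09}. Its known proofs use a recursive algorithm~\cite{Var82}, negative cycles~\cite{TV03}, induction or linear programming duality~\cite{FST04}, the minimax theorem~\cite{Gea13}, the non-uniqueness of utility representations~\cite{PR16}, or separating hyperplanes~\cite{Beg21,HH26}.

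The simplest proof we know, and the closest to ours, is that of Dziewulski, Lanier and Quah \cite[Sec.\,2.1]{DLQ24}. It sorts the observations by longest strict chains and defines the levels and multipliers by two interlocking recursions, one a minimum and the other a maximum of quotients. It then checks that these are well defined and verifies three cases. We keep a three-case check, but replace the sorting and both recursions by one count and two constants.

Ranking observations through the transitive closure is standard, and so is rescaling an ordinal function to gain curvature \cite{Kan77,PR16}. The two easy implications of Theorem~\ref{thm:irl} are Afriat's arguments, as adapted in \cite{PKB22,PK21}. What we have not seen before is the choice of multipliers proportional to levels, and the formula it yields. Our proof of Theorem~\ref{thm:finite} keeps from \cite{PKB22} the comparison of true and noisy slacks and the use of a standard smoothness inequality~\cite{Nes04}. A variant of the masking scheme for radars appears in \cite{PKB22b}.

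\section{Background. Adversarial IRL in Closed Form}\label{sec:irl}
Responses lie in $\reals^m_+$, and time runs over $1,\dots,K$. We call $f:\reals_+^m\to\reals$ {\em monotone} if it is nondecreasing and $f(\beta+\varepsilon\mathbf{1})>f(\beta)$ for all $\beta$ and $\varepsilon>0$. For nondecreasing $f$, the second condition is the local non-satiation used in \cite{PKB22}. The utilities $u_k$ and the budget $g$ are monotone and continuous throughout.

\begin{definition}\label{def:rat}
A budget $g$ with thresholds $\{\gamma_k\}$ {\em rationalizes} the dataset $\mathcal{D}=\{(u_k,\beta_k)\}_{k=1}^K$ if, for every $k$,
\begin{equation*}
\beta_k\in\argmax\{u_k(\beta):g(\beta)\le\gamma_k\}.
\end{equation*}
\end{definition}

Put $a_{ts}=u_t(\beta_s)-u_t(\beta_t)$. Write $t\preceq s$ if there is a chain $t=t_1,\dots,t_n=s$, $n\ge1$, with $a_{t_it_{i+1}}\ge0$ for all $i<n$. This relation is reflexive and transitive. GARP for the data $\{u_t(\beta_t)-u_t(\cdot),\beta_t\}$ is the condition
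\begin{equation}\label{eq:garp}
s\preceq t\ \implies\ a_{ts}\le0.
\end{equation}

\begin{theorem}[IRL for Identifying Strategy]\label{thm:irl}
For any dataset $\mathcal{D}$, these three statements are equivalent:
\begin{compactenum}
\item Some budget and thresholds rationalize $\mathcal{D}$.
\item Some positive numbers $\{\bar g_t,\lambda_t\}$ satisfy
\begin{equation}\label{eq:afriat}
\bar g_s-\bar g_t-\lambda_t a_{ts}\ge0\quad\forall t,s.
\end{equation}
\item GARP \eqref{eq:garp} holds.
\end{compactenum}
For any numbers as in 2), the budget
\begin{equation}\label{eq:envelope}
g(\beta)=\max_t\{\bar g_t+\lambda_t(u_t(\beta)-u_t(\beta_t))\}
\end{equation}
with thresholds $\{\bar g_k\}$ rationalizes $\mathcal{D}$. Under 3), one solution of \eqref{eq:afriat} is
\begin{equation}\label{eq:closed}
\boxed{\ \bar g_t=\theta^{\,r_t},\quad \lambda_t=c\,\theta^{\,r_t},\quad r_t=\#\{i:i\preceq t\},\ }
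\end{equation}
where $c>0$ is any number with $1+ca_{ts}\le0$ for every negative $a_{ts}$, and $\theta=\max_{t,s}(1+ca_{ts})$.
\end{theorem}

{\em Key Idea: Multipliers proportional to levels.}
With $\lambda_t=c\bar g_t$, the system \eqref{eq:afriat} becomes
\begin{equation*}
\bar g_s/\bar g_t\ \ge\ 1+ca_{ts}.
\end{equation*}
For large $c$, every inequality with $a_{ts}<0$ holds merely because the levels are positive. The others ask only that the levels grow fast enough along $\preceq$, which a geometric sequence does.

This step uses nothing about the matrix $(a_{ts})$ except \eqref{eq:garp} and $a_{tt}=0$. It therefore also proves the hard implication of the classical theorem \cite{Afr67,FM09}, quoted as \cite[Theorem 1]{PKB22}. For known constraints $g_t$ with $g_t(\beta_t)=0$, take $a_{ts}=-g_t(\beta_s)$ and utility levels $C-\bar g_t$ with $C>\max_t\bar g_t$.

\section{Inverse IRL (I-IRL) for Masking a Budget}\label{sec:iirl}
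We now take the decision maker's side, with $K\ge2$. Following \cite{PKB22}, the {\em multiplier} of a response $\beta_k$ is the number $\lambda_k=\lambda_k(\beta_k)>0$, if there is one, such that
\begin{equation}\label{eq:mult}
\lambda_k\nabla u_k(\beta_k)=\nabla g(\beta_k)\neq0.
\end{equation}
For responses that have multipliers, the {\em slacks} and the {\em margin} of the true budget in the test \eqref{eq:afriat} are
\begin{align}
\epsilon_{j,k}&=g(\beta_j)-g(\beta_k)-\lambda_k\big(u_k(\beta_j)-u_k(\beta_k)\big),\label{eq:slack}\\
\psi_g(\beta_{1:K})&=\min_{j\ne k}\epsilon_{j,k}.\nonumber
\end{align}

\subsection{Main Result. I-IRL against Theorem~\ref{thm:irl}}
Let $E_k$ be the set of points that maximize $u_k$ subject to $g(\beta)\le\tilde\gamma$ for some threshold $\tilde\gamma$. Let $\beta_k^\ast\in E_k$ be the naive response, a maximizer for the true threshold $\gamma_k$. As in \cite{PKB22}, the naive responses have a margin $\truemargin=\psi_g(\beta^\ast_{1:K})$, and $\eta\in[0,1]$ is the desired extent of masking.

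\begin{definition}\label{def:mask}
A sequence $\{\beta_k\in E_k\}$ {\em masks} $g$ if its margin is defined and is at most $(1-\eta)\truemargin$. An {\em I-IRL response} is a masking sequence of least {\em violation} $\sum_k(g(\beta_k)-\gamma_k)^2$.
\end{definition}

\begin{theorem}[I-IRL for Masking Strategy]\label{thm:mask}
Consider the following program in $\tilde\gamma_{1:K}$ and $\tilde\beta_{1:K}$:
\begin{equation}\label{eq:program}
\begin{aligned}
\min\quad&\textstyle\sum_{k=1}^K(\tilde\gamma_k-\gamma_k)^2\\
\text{s.t.}\quad&\psi_g(\tilde\beta_{1:K})\le(1-\eta)\truemargin,\\
&\tilde\beta_k\in\argmax\{u_k(\beta):g(\beta)\le\tilde\gamma_k\}\quad\forall k.
\end{aligned}
\end{equation}
\begin{compactenum}
\item The I-IRL responses are exactly the sequences $\tilde\beta_{1:K}$ that solve \eqref{eq:program}. If $g$ is convex and each $u_k$ is concave, this remains true when the restriction $\beta_k\in E_k$ is dropped from Definition~\ref{def:mask}.
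\item Every solution changes at most two thresholds. The infimum in \eqref{eq:program} equals $\min_{j\ne k}V_{jk}$, where $V_{jk}$ is the infimum of
\begin{equation*}
(g(\beta_j)-\gamma_j)^2+(g(\beta_k)-\gamma_k)^2
\end{equation*}
over $\beta_j\in E_j$, $\beta_k\in E_k$ that have multipliers and satisfy $\epsilon_{j,k}\le(1-\eta)\truemargin$. The infimum in \eqref{eq:program} is zero at $\eta=0$ and nondecreasing in $\eta$.
\item Suppose $g$ is strictly increasing in each coordinate and has bounded sublevel sets. Suppose each $\lambda_k(\cdot)$ is defined and continuous on all of $E_k$, if necessary by extension to points where \eqref{eq:mult} has no solution. Then \eqref{eq:program} has a solution for every $\eta\in[0,1]$.
\end{compactenum}
\end{theorem}

\noindent{\em Discussion.}
The first sentence of 1) is the assertion of \cite[Theorem 3]{PKB22}. The second says that, in the convex case, nothing is gained by using perturbations other than threshold shifts. Statement 2) reduces a program in $K$ thresholds to $K(K-1)$ programs in two. Sec.\,\ref{sec:example} shows that 3) needs some hypothesis.

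Two points in \cite{PKB22} need care. First, its margin does not explicitly exclude $j=k$. Since $\epsilon_{k,k}=0$, including these terms gives $\truemargin\le0$, and the naive response then solves \eqref{eq:program} for every $\eta$. We have treated the nontrivial reading. Second, the discussion there suggests that $\eta=1$ makes the adversary's test fail. However, $g$ with thresholds $\{\tilde\gamma_k\}$ rationalizes the masked data. By Theorem~\ref{thm:irl}, the system \eqref{eq:afriat} thus stays feasible for every $\eta$. Masking lowers only the margin of the true budget.

\subsection{Finite Sample Complexity for I-IRL (Theorem~\ref{thm:mask})}
Suppose the decision maker solves \eqref{eq:program} with the noisy utilities $\hat u_k(\beta)=u_k(\beta)+\delta_k'\beta$ and the same target $(1-\eta)\truemargin$, and obtains responses $\hb_k$. At these responses, let $\lambda_k,\epsilon_{j,k}$ be computed from $u_k$, and $\hat\lambda_k,\hat\epsilon_{j,k}$ from $\hat u_k$. By design,
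\begin{equation}\label{eq:design}
\min_{j\ne k}\hat\epsilon_{j,k}\le(1-\eta)\truemargin.
\end{equation}
{\em How likely is it that the true margin is not below the target?} We write $\errprob=\prob(F)$, where
\begin{equation*}
F=\Big\{\min_{j\ne k}\epsilon_{j,k}\ge(1-\eta)\truemargin\Big\}.
\end{equation*}
The event $F$ and the conditions below are those used in the proof in \cite{PKB22}. All norms are Euclidean.
\begin{compactitem}
\item[(A1)] Each $u_k$ extends to a concave function on $\reals^m$ with $L$-Lipschitz gradient.
\item[(A2)] The $\delta_k$ are independent $\mathcal{N}(0,\Sigma)$ vectors, $\Sigma\ne0$.
\item[(A3)] All multipliers $\lambda_k,\hat\lambda_k$ exist in the sense of \eqref{eq:mult}, and $\max_{j\ne k}\hat\epsilon_{j,k}-\min_{j\ne k}\hat\epsilon_{j,k}\le\Delta_{\max}$.
\item[(A4)] The following ratio is defined and is at most $\kappa$:
\begin{equation*}
\frac{\max_k\|\nabla u_k(\hb_k)\|^2/\|\nabla g(\hb_k)\|}{\min_{j\ne k}\|\nabla u_k(\hb_k)-\nabla u_k(\hb_j)\|^2}.
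\end{equation*}
\end{compactitem}

\begin{theorem}[Finite Sample Complexity for I-IRL]\label{thm:finite}
Assume (A1) and (A2), and let $G$ be the event that (A3) and (A4) hold. Let $\Phi$ be the standard normal cdf. For every unit vector $v\in\reals_+^m$ with $v'\Sigma v>0$,
\begin{equation}\label{eq:eventbound}
\prob(F\cap G)\le\Phi^K\!\left(\frac{2L\Delta_{\max}\kappa}{\sqrt{v'\Sigma v}}\right).
\end{equation}
If $\prob(G)=1$, as assumed in \cite{PKB22}, then
\begin{equation}\label{eq:tracebound}
\errprob\le\Phi^K\!\left(\frac{2L\Delta_{\max}\kappa}{\sqrt{\Tr(\Sigma)}}\right).
\end{equation}
\end{theorem}

\noindent{\em Discussion.}
The bound \eqref{eq:tracebound} is that of \cite[Theorem 4]{PKB22}, but \eqref{eq:eventbound} is the useful form, because $\prob(G)=1$ is impossible when $\nabla u_k$ is bounded. In that case, with positive probability some coordinate of $\nabla u_k+\delta_k$ is negative everywhere. Since $\nabla g\ge0$, no multiplier $\hat\lambda_k>0$ then exists.

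This also settles the literal wording of (A1) in \cite{PKB22}, which asks that $u_k$ itself be $L$-Lipschitz. The gradient is then bounded, so that version of the theorem holds vacuously. When $\Sigma=\Tr(\Sigma)vv'$, for instance when $m=1$, \eqref{eq:eventbound} has the original constant with no almost sure assumption.

\section{Example. I-IRL for Radar Beam Allocation}\label{sec:example}
Consider a radar that divides its beam among $m\ge2$ targets with a Cobb--Douglas utility, as in \cite{PKB22b}. The probes $\alpha_k$ are distinct probability vectors with positive entries, the thresholds $\gamma_k$ are positive, and
\begin{equation*}
u_k(\beta)=\prod_{i=1}^m\left(\frac{\beta(i)}{\alpha_k(i)}\right)^{\alpha_k(i)},\qquad g(\beta)=\sum_{i=1}^m\beta(i).
\end{equation*}
By the weighted AM--GM inequality, $u_k\le g$, with equality exactly on the ray through $\alpha_k$. The response to a threshold $\tilde\gamma_k>0$ is therefore $\tilde\gamma_k\alpha_k$, and its multiplier is $1$. Substituting in \eqref{eq:slack} gives $\epsilon_{j,k}=\tilde\gamma_j(1-u_k(\alpha_j))$. Hence
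\begin{equation*}
\psi_g=\min_j\tilde\gamma_jd_j,\qquad d_j=\min_{k\ne j}\big(1-u_k(\alpha_j)\big)>0.
\end{equation*}
For $\eta<1$, the radar lowers a single threshold $\gamma_j$ to $(1-\eta)\truemargin/d_j$, and its least violation is
\begin{equation*}
\min_j\big(\gamma_j-(1-\eta)\truemargin/d_j\big)^2.
\end{equation*}

For $\eta=1$, some response must be $0$, where $u_k$ is not differentiable. With multipliers given by \eqref{eq:mult} alone, \eqref{eq:program} is then infeasible. The continuous extension $\lambda_k(0)=1$ restores a solution, as Theorem~\ref{thm:mask} predicts.

\section{Conclusion and Extensions}
The theory of \cite{PKB22} follows from three observations. Afriat's inequalities become multiplicative when multipliers are proportional to levels. The margin is a minimum over pairs, so masking needs only one pair. Linear noise affects a slack only through its multiplier.

The numbers \eqref{eq:closed} can be exponentially large in $K$, so they serve better as a certificate than as a numerical estimate. Since two observations account for the whole optimal perturbation, a natural extension is to design masking against an adversary that discards a few outliers.

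\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:irl}}
{\bf Statement (1)$\implies$(3).} For all $t$ and $\beta$,
\begin{equation}\label{eq:revealed}
\begin{aligned}
u_t(\beta)>u_t(\beta_t)&\implies g(\beta)>\gamma_t,\\
u_t(\beta)\ge u_t(\beta_t)&\implies g(\beta)\ge\gamma_t.
\end{aligned}
\end{equation}
The first line is the optimality of $\beta_t$. For the second, apply the first to $\beta+\varepsilon\mathbf{1}$ and let $\varepsilon\downarrow0$. In particular, $g(\beta_t)=\gamma_t$. So $a_{ts}\ge0$ implies $\gamma_t\le\gamma_s$, and $a_{ts}>0$ implies $\gamma_t<\gamma_s$. If $s\preceq t$, then $\gamma_s\le\gamma_t$, and hence $a_{ts}\le0$.

{\bf Statement (3)$\implies$(2).} Take $c$, $\theta$ and $r_t$ as in \eqref{eq:closed}. Note that $\theta\ge1$, since $a_{tt}=0$. We claim that $1+ca_{ts}\le\theta^{\,r_s-r_t}$.
\begin{compactitem}
\item If $a_{ts}<0$, the left side is at most $0$.
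\item If $a_{ts}=0$, the left side is $1$. Also $r_s\ge r_t$, since $i\preceq t$ implies $i\preceq s$.
\item If $a_{ts}>0$, the left side is at most $\theta$. Again $i\preceq t$ implies $i\preceq s$, and now $s\not\preceq t$ by \eqref{eq:garp}. As $s\preceq s$, we get $r_s\ge r_t+1$.
\end{compactitem}
Multiplying the claim by $\theta^{\,r_t}$ gives \eqref{eq:afriat}.

{\bf Statement (2)$\implies$(1).} The function \eqref{eq:envelope} inherits monotonicity and continuity from its finitely many terms. By \eqref{eq:afriat}, $g(\beta_t)=\bar g_t$. If $g(\beta)\le\bar g_t$, the $t$-th term of \eqref{eq:envelope} gives $u_t(\beta)\le u_t(\beta_t)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:mask}}
{\bf Statement (1).} As noted after \eqref{eq:revealed}, a maximizer exhausts its budget, so $\tilde\gamma_k=g(\tilde\beta_k)$ in \eqref{eq:program}. The feasible points of \eqref{eq:program} are therefore the masking sequences, and its objective is their violation.

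In the convex case, let $\beta_k$ be any point satisfying \eqref{eq:mult}. The convex function $g-\lambda_ku_k$ has zero gradient at $\beta_k$, so it is minimized there. Hence $g(\beta)\le g(\beta_k)$ implies $u_k(\beta)\le u_k(\beta_k)$, and $\beta_k\in E_k$ holds automatically.

{\bf Statement (2).} In a masking sequence, a pair $(j,k)$ that attains the margin is feasible for $V_{jk}$. Its cost is at most the violation of the sequence, and is strictly less if any other threshold was changed. Conversely, a pair feasible for $V_{jk}$, completed by naive responses at all other times, is a masking sequence with the same cost. This proves the formula and the claim about two thresholds.

If $\eta=0$ or $\truemargin\le0$, the naive sequence masks, with violation zero. If $\truemargin>0$, the feasible set shrinks as $\eta$ grows. So the infimum is nondecreasing in $\eta$.

{\bf Statement (3).} We first show that $E_k$ is closed. If $y\notin E_k$, some $x$ has $g(x)\le g(y)$ and $u_k(x)>u_k(y)$, and necessarily $x\ne0$. Replacing $x$ by $\rho x$, with $\rho<1$ close to $1$, makes both inequalities strict. They then persist for all points near $y$, so these points also lie outside $E_k$.

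The margin is continuous on $\prod_kE_k$, so the masking sequences form a closed set. If $\truemargin\le0$, this set contains the naive sequence. Otherwise it contains the zero sequence, which is the response to the thresholds $g(0)$ and has margin $0$. The violation is continuous with bounded sublevel sets, so it attains its minimum on this nonempty closed set. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:finite}}
Work on $F\cap G$. Fix $k$ and any $j\ne k$, and put $p=\nabla u_k(\hb_k)$, $q=\nabla g(\hb_k)$ and
\begin{equation*}
h(x)=u_k(\hb_k)+p'(x-\hb_k)-u_k(x),\qquad D=h(\hb_j).
\end{equation*}
By (A1), $h$ is nonnegative and has $L$-Lipschitz gradient, so
\begin{equation*}
0\le h\big(x-\nabla h(x)/L\big)\le h(x)-\|\nabla h(x)\|^2/(2L).
\end{equation*}
Taking $x=\hb_j$, and using (A4) and $q=\lambda_kp$, we get
\begin{equation}\label{eq:gap}
D\ge\frac{\|p-\nabla u_k(\hb_j)\|^2}{2L}\ge\frac{\|p\|^2}{2L\kappa\|q\|}=\frac{\|q\|}{2L\kappa\lambda_k^2}>0.
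\end{equation}

By \eqref{eq:mult} and \eqref{eq:slack}, we have the identity
\begin{equation*}
\epsilon_{j,k}=g(\hb_j)-g(\hb_k)-q'(\hb_j-\hb_k)+\lambda_kD.
\end{equation*}
Adding a linear function to $u_k$ does not change $D$, so the same identity holds for $\hat\epsilon_{j,k}$ with $\hat\lambda_k$ in place of $\lambda_k$. The definition of $F$, \eqref{eq:design} and (A3) give
$\epsilon_{j,k}\ge(1-\eta)\truemargin\ge\hat\epsilon_{j,k}-\Delta_{\max}$. Hence $(\hat\lambda_k-\lambda_k)D\le\Delta_{\max}$. By the convexity of $1/x$ on $(0,\infty)$ and \eqref{eq:gap},
\begin{equation*}
\frac1{\lambda_k}-\frac1{\hat\lambda_k}\le\frac{\hat\lambda_k-\lambda_k}{\lambda_k^2}\le\frac{\Delta_{\max}}{\lambda_k^2D}\le\frac{2L\Delta_{\max}\kappa}{\|q\|}.
\end{equation*}

On all of $G$, the equations $\lambda_kp=q=\hat\lambda_k(p+\delta_k)$ give
\begin{equation}\label{eq:parallel}
-\delta_k=\big(1/\lambda_k-1/\hat\lambda_k\big)\,q,\qquad q\in\reals_+^m.
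\end{equation}
Since $0\le v'q\le\|q\|$, we conclude that
\begin{equation*}
F\cap G\ \subseteq\ \bigcap_{k=1}^K\{-v'\delta_k\le2L\Delta_{\max}\kappa\}.
\end{equation*}
The variables $-v'\delta_k$ are independent $\mathcal{N}(0,v'\Sigma v)$, which proves \eqref{eq:eventbound}.

Finally, let $\prob(G)=1$. By \eqref{eq:parallel}, the support of $\delta_k$, which is the range of $\Sigma$, lies in the closed set $\reals_+^m\cup(-\reals^m_+)$. A subspace of dimension at least two contains a nonzero vector whose coordinates sum to zero, and such a vector lies outside this set. Thus $\Sigma=\Tr(\Sigma)vv'$ for a unit vector $v\in\reals^m_+$. For this $v$, \eqref{eq:eventbound} is \eqref{eq:tracebound}. \hfill$\blacksquare$

\end{document}
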